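# A short convergence proof for accelerated stochastic gradient descent with Barzilai-Borwein step size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Accelerated proximal gradient method; Variance reduction; Mini-batches; Barzilai-Borwein method; Convex optimization

## Abstract

Acc-Prox-SVRG-BB combines Nesterov's momentum, mini-batch variance reduction and the Barzilai-Borwein (BB) step size. Its convergence theorem, due to Yang, Wang, Zhang and Li, was derived from an estimate sequence and five lemmas. We derive it from two short inequalities for one function, the objective gap plus a squared distance. The momentum step contracts this function, and the same function bounds the variance of the gradient step. The proof improves the constant, removes one of the two conditions on the epoch length, and needs strong convexity only of the whole objective. The published bound tacitly requires a denominator to be positive. We show that it can fail otherwise, and give a sharper bound that holds for either sign.

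## 1. Introduction

Regularized risk minimization in signal processing, statistics and machine learning leads to objectives that add a convex penalty to an average of many smooth losses. Two standard tools for such problems are the accelerated proximal gradient (APG) method [2,3] and the stochastic variance reduced gradient (SVRG) method [4].

Xiao and Zhang [5] extended SVRG to composite objectives. Nitanda [6] added momentum and mini-batches, and analyzed the resulting method, Acc-Prox-SVRG, by an estimate sequence. Tan et al. [8] chose the step size of SVRG by the BB rule [7]. Yang et al. [1] applied that rule to Acc-Prox-SVRG and adapted Nitanda's analysis to obtain their main result, [1, Theorem 1]. We know of no other proof of it. Nitanda [14] and Driggs et al. [13] used linear coupling instead of estimate sequences, but for different algorithms.

For deterministic APG, a potential function can replace the estimate sequence; see Beck [9, Theorem 10.42], Briceño-Arias [10], and Li and Wang [11]. Kulunchakov and Mairal [12] handled stochastic gradients of bounded variance. They evaluate a strongly convex model at a point between the iterate and the minimizer, a device also found in Tseng [15]. We borrow the potential, the point and the model argument from these works.

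A potential function alone leaves a difficulty in place. The variance bound of [1,6] contains the squared distance between the iterate and the extrapolated point. A matching negative term must be carried through the analysis to cancel it, at the price of an additional condition on the step size. Our proof needs no such cancellation.

This paper makes three contributions:

(i) We bound the variance in terms of the quantity that already bounds the exact gradient step. The gradient and momentum steps can then be analyzed separately, each in a few lines.

(ii) We treat the momentum step using strong convexity of the whole objective only. This is the hypothesis stated in [1], although the proof there uses strong convexity of the smooth part.

(iii) We obtain [1, Theorem 1] with a smaller constant and without its cube-root condition, and we identify the sign condition that its printed form requires.

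Section 2 fixes the problem and Section 3 recalls the algorithm. Section 4 states the results and compares the proofs, and Section 5 concludes. The lemmas and the theorem are proved in Appendix A.

## 2. Problem formulation and background

For $n\ge2$, the problem is

$$
\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^n f_i(w). \tag{1}
$$

We work under the assumptions of [1]. All norms are Euclidean.

**Assumption 1.** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The objective $P$ is strongly convex with modulus $\mu$, where $0<\mu\le L$.

**Assumption 3.** The function $R$ is proper, convex and lower semicontinuous.

Let $w_*$ be the minimizer of $P$, and let $\kappa=L/\mu$. We quote two textbook facts. A convex function $f$ with $L$-Lipschitz gradient satisfies [2, Theorem 2.1.5]

$$
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2. \tag{2}
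$$

A $\lambda$-strongly convex function $h$ with minimizer $\bar x$ satisfies

$$
h(\bar x)+\frac\lambda2\|x-\bar x\|^2\le h(x). \tag{3}
$$

Average the left inequality of (2) over the $f_i$ with $y=w_*$, and use $-\nabla F(w_*)\in\partial R(w_*)$. As in [5, Lemma 1], this gives

$$
\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(w_*)\|^2\le2L\,(P(x)-P(w_*)). \tag{4}
$$

We also use the classical variance formula for sampling without replacement. If $a_1,\dots,a_n$ have mean $\bar a$ and $I$ is a uniformly random subset of $\{1,\dots,n\}$ of size $b$, then

$$
\mathbb E\Big\|\frac1b\sum_{i\in I}a_i-\bar a\Big\|^2=\frac\alpha n\sum_{i=1}^n\|a_i-\bar a\|^2\le\frac\alpha n\sum_{i=1}^n\|a_i\|^2,\qquad \alpha=\alpha(b)=\frac{n-b}{b(n-1)}\le1. \tag{5}
$$

To check the equality, take $\bar a=0$ and expand the square. An index lies in $I$ with probability $\frac bn$, a pair does so with probability $\frac{b(b-1)}{n(n-1)}$, and $\sum_{i\ne j}\langle a_i,a_j\rangle=-\sum_i\|a_i\|^2$.

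## 3. Algorithm

### 3.1. Barzilai-Borwein step size

The method runs in epochs of $m$ steps, and epoch $s$ starts from a snapshot $\widetilde w_s$. Given $\delta\in(0,1]$ and subgradients $g'_s\in\partial P(\widetilde w_s)$, the step size for $s>1$ is

$$
\eta_s=\frac{\delta}{C_sm},\qquad C_s=\frac{\langle\widetilde w_s-\widetilde w_{s-1},\,g'_s-g'_{s-1}\rangle}{\|\widetilde w_s-\widetilde w_{s-1}\|^2}. \tag{6}
$$

Strong convexity gives $C_s\ge\mu$. The step size $\eta_1$ is an input, and we put $C_1=\delta/(\eta_1m)$. Our proof does not depend on how $C_s$ is computed, provided it is fixed before the epoch begins. If two consecutive snapshots coincide, one may therefore keep the previous value.

### 3.2. Acc-Prox-SVRG with BB step size

Within epoch $s$ we write $C=C_s$, $\eta=\eta_s$ and $\widetilde w=\widetilde w_s$. The momentum is the one specified in the proof of [1, Lemma 3]:

$$
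\beta=\frac{1-\theta}{1+\theta},\qquad\theta=\sqrt{\mu\eta}=\sqrt{\frac{\mu\delta}{Cm}}. \tag{7}
$$

The gradient at the extrapolated point $v_k$ is estimated without bias by

$$
G_k=\frac1b\sum_{i\in I_k}\big(\nabla f_i(v_k)-\nabla f_i(\widetilde w)\big)+\nabla F(\widetilde w). \tag{8}
$$

As usual, $\operatorname{prox}_{\eta R}(z)$ denotes the minimizer of $\frac12\|x-z\|^2+\eta R(x)$ over $x$.

**Algorithm 1** (Acc-Prox-SVRG-BB [1]). Given $m,b,\delta,\eta_1$ and $\widetilde w_1$, repeat for $s=1,2,\dots$:

1. Compute $\nabla F(\widetilde w)$, $\eta$ and $\beta$, and set $w_0=w_1=\widetilde w$.
2. For $k=1,\dots,m$, draw a fresh uniform subset $I_k$ of size $b$ and set
$$v_k=w_k+\beta(w_k-w_{k-1}),\qquad w_{k+1}=\operatorname{prox}_{\eta R}(v_k-\eta G_k).$$
3. Set $\widetilde w_{s+1}=w_{m+1}$.

## 4. Convergence analysis

Fix an epoch with $m\ge2L\delta/C$. This condition says that $\eta\le1/(2L)$, and it implies $\theta<1$. The expectation $\mathbb E$ is conditional on the earlier epochs, and $\mathbb E_k$ is conditional also on $I_1,\dots,I_{k-1}$.

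After translating the variable and subtracting a constant, we may assume that $w_*=0$ and $P(w_*)=0$. In particular, $P\ge0$.

**Definition 1.** Let

$$
H(x,y)=P(x)+\frac1{2\eta}\|x-y\|^2,\qquad u_k=(1-\theta)w_k. \tag{9}
$$

One iteration takes us from $H(w_k,u_{k-1})$ through $H(u_k,v_k)$ to $H(w_{k+1},u_k)$. There is one lemma for each half.

**Lemma 1** (Momentum step). *For $1\le k\le m$,*

$$
(1+\theta)\,H(u_k,v_k)\le H(w_k,u_{k-1}). \tag{10}
$$

**Lemma 2** (Gradient step). *Let $p=6\alpha L\eta$. For $1\le k\le m$,*

$$
\mathbb E_kH(w_{k+1},u_k)\le(1+p)\,H(u_k,v_k)+p\,P(\widetilde w). \tag{11}
$$

Together they give a scalar recursion with ratio $\sigma=(1+p)/(1+\theta)$. The bound of [1] is written in terms of

$$
r=1-\theta+8\alpha L\eta,\qquad D=\frac{1-r}{8L\eta}=\frac1{8L}\sqrt{\frac{\mu Cm}\delta}-\alpha(b). \tag{12}
$$

**Theorem 1.** *Under Assumptions 1–3, if $m\ge2L\delta/C$, then*

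$$
\mathbb E[P(\widetilde w_{s+1})-P(w_*)]\le\rho_m\,(P(\widetilde w_s)-P(w_*)),\qquad\rho_m=2\sigma^m+p\sum_{j=0}^{m-1}\sigma^j, \tag{13}
$$

*and*

$$
\rho_m\le2\Big(r^m+8L\eta\sum_{j=0}^{m-1}r^j\Big). \tag{14}
$$

*In particular, if $D>0$, then $\rho_m\le2(r^m+1/D)$, and hence*

$$
\begin{aligned}
\mathbb E[P(\widetilde w_{s+1})-P(w_*)]\le{}&\left(\Big(1-\sqrt{\frac{\mu\delta}{Cm}}+\alpha(b)\frac{8\delta L}{Cm}\Big)^m+\frac1{\frac1{8L}\sqrt{\frac{\mu Cm}\delta}-\alpha(b)}\right)\\
&\times\Big(2+\frac{8L\delta}{\mu Cm}\Big)(P(\widetilde w_s)-P(w_*)).
\end{aligned} \tag{15}
$$

Inequality (15) is the conclusion of [1, Theorem 1]. That theorem also assumes $m\ge\frac{2\delta L}C\sqrt[3]{2L\alpha(b)^2/\mu}$, which we do not need.

**The sign of $D$.** The condition $D>0$ is not printed in [1]. It is used in Appendix A.2 there, where a geometric sum of ratio $r$ is bounded by $1/(1-r)$. Without it, (15) is false in general.

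For a counterexample, take $n=2$, $b=1$, $\delta=1$, $m=511$, $R=0$ and

$$
f_1(x,y,z)=f_2(x,y,z)=\tfrac14x^2+\tfrac12y^2+z^2.
$$

Then $\mu=\frac12$, $L=2$ and $\alpha=1$. Starting from $(0,1,0)$ with a sufficiently small $\eta_1$ gives $\widetilde w_2=(0,y,0)$ with $0<y<1$. The second epoch therefore has $C=1\in(\mu,L)$, and the printed hypotheses ask only that $m\ge8$.

However, $D=\sqrt{511/512}-1$ lies in $(-1/512,0)$. So $r^m\le e^{16|D|}<2$, while $1/D<-512$. The right side of (15) is thus negative, and its left side is nonnegative. The finite-sum bound (14) is the form that remains valid for every $D$.

**Linear convergence.** Suppose, as in [1], that $\mu\le C_s\le L$ in every epoch, and take

$$
m\ge\max\{25\kappa/\delta,\ \delta(54\alpha\kappa)^2\}.
$$

Then Theorem 1 applies, $m\theta\ge5$, and $p/\theta=6\alpha\kappa\theta\le1/9$. Hence $1-\sigma\ge4\theta/9$ and $\rho_m\le2e^{-20/9}+\frac14<\frac12$. Each epoch halves the expected gap, using $n+2bm$ component gradients. The separate complexity estimate [1, Eq. (25)] is not part of the theorem, and we do not assert it.

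**Comparison of proofs.** Table 1 lists what each argument requires. Its middle column describes the natural shortcut from known results, which inserts the variance bound of [6] into the potential argument of [9–11].

**Table 1.** Ingredients of the convergence proofs.

| | Proof in [1], after [6] | Classical potential with the variance bound of [6] | This paper |
|---|---|---|---|
| Estimate sequence | Yes | No | No |
| Negative multiple of $\Vert v_k-w_k\Vert^2$ tracked | Yes | Yes | No |
| Step size condition for cancelling that term | Yes | Yes | No |
| Strong convexity used | Of $F$ | Of $F$ or $R$ separately | Of $P$ only |

The quantity $H(w_{k+1},u_k)$ is the classical APG potential, and splitting the variance at an intermediate point is Nitanda's idea. He splits at $w_k$, which produces $\|v_k-w_k\|^2$. We split at $u_k$, which produces the two terms of $H(u_k,v_k)$. Since nothing is left to cancel, Jensen's inequality suffices for the momentum step. We have not seen this choice of splitting, or Lemma 1 in this form, in earlier work.

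The last row of the table affects the scope of the result. The proofs of (16) and (A.4) in [1] use $\mu$-strong convexity of $F$, which Assumption 2 does not imply. For example, $F=x^2/2$ and $R=y^2/2$ on $\mathbb R^2$ have a strongly convex sum, although neither is strongly convex.

## 5. Conclusion

The convergence theorem for Acc-Prox-SVRG-BB follows from two estimates for $H$. Momentum divides $H$ by at least $1+\theta$. In expectation, the stochastic gradient step multiplies it by at most $1+p$ and adds $p$ times the gap at the snapshot. The resulting bound holds whenever $\eta\le1/(2L)$, and it implies the published bound whenever the denominator in that bound is positive.

## Appendix A

### A1. Proof of lemmas

**Proof of Lemma 1.** By (7) and (9), we have $(1+\theta)v_k=2w_k-u_{k-1}$ and $(1+\theta)u_k=(1-\theta^2)w_k$. Subtracting gives

$$
v_k-u_k=\frac1{1+\theta}(w_k-u_{k-1})+\frac\theta{1+\theta}(\theta w_k).
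$$

Since $\|\cdot\|^2$ is convex and $\theta^2=\mu\eta$,

$$
\frac{1+\theta}{2\eta}\|v_k-u_k\|^2\le\frac1{2\eta}\|w_k-u_{k-1}\|^2+\frac{\theta\mu}2\|w_k\|^2.
$$

Next, $P(u_k)\ge0$ and strong convexity of $P$ on the segment from $0$ to $w_k$ give

$$
(1+\theta)P(u_k)\le\frac{P(u_k)}{1-\theta}\le P(w_k)-\frac{\theta\mu}2\|w_k\|^2.
$$

Adding the last two displays proves (10). □

**Proof of Lemma 2.** Write $u=u_k$, $v=v_k$ and $e=G_k-\nabla F(v)$. The point $w_{k+1}$ minimizes the $(1/\eta)$-strongly convex function

$$
M(x)=F(v)+\langle G_k,x-v\rangle+R(x)+\frac1{2\eta}\|x-v\|^2.
$$

By (2) and $L\le1/(2\eta)$, every $x$ satisfies

$$
M(x)\ge P(x)+\langle e,x-v\rangle+\frac1{4\eta}\|x-v\|^2\ge P(x)-\eta\|e\|^2.
$$

Take $x=w_{k+1}$ and apply (3) to $M$. This yields

$$
H(w_{k+1},u)\le M(u)+\eta\|e\|^2. \tag{A.1}
$$

The points $u$ and $v$ do not depend on $I_k$. Since $G_k$ is unbiased and $F$ is convex, $\mathbb E_kM(u)\le H(u,v)$.

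For the last term of (A.1), apply (5) to $a_i=\nabla f_i(v)-\nabla f_i(\widetilde w)$, and split $a_i$ into three differences along the points $v,u,w_*,\widetilde w$. Bound the first difference by Lipschitz continuity and the other two by (4):

$$
\mathbb E_k\|e\|^2\le3\alpha\big(L^2\|v-u\|^2+2LP(u)+2LP(\widetilde w)\big)\le6\alpha L\big(H(u,v)+P(\widetilde w)\big).
$$

The second inequality uses $L\le1/\eta$. Taking $\mathbb E_k$ in (A.1) now proves (11). □

### A2. Proof of Theorem 1

Let $V_k=\mathbb EH(w_{k+1},u_k)$. By (3) and the two lemmas,

$$
V_0=P(\widetilde w)+\frac\mu2\|\widetilde w\|^2\le2P(\widetilde w),\qquad V_k\le\sigma V_{k-1}+pP(\widetilde w).
$$

Hence $\mathbb EP(w_{m+1})\le V_m\le\rho_mP(\widetilde w)$, which is (13).

It remains to express the bound in the constants of [1]. The definition of $\sigma$ gives

$$
\sigma=1-\theta+p+\theta(1-\sigma)\le r+\theta(1-\sigma).
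$$

Also, for every $k\ge0$,

$$
(1-\sigma)\rho_k=2(1-\sigma)\sigma^k+p(1-\sigma^k)\le2\theta+p.
$$

Indeed, the left side is negative if $\sigma>1$, and otherwise $0\le1-\sigma\le\theta$. Since $\theta<1$, $\theta^2\le L\eta$ and $p\le6L\eta$, we obtain

$$
\rho_{k+1}=\sigma\rho_k+p\le r\rho_k+2\theta^2+2p\le r\rho_k+16L\eta.
$$

As $r>0$, iterating from $\rho_0=2$ proves (14). Finally, if $D>0$, then $r<1$ and $8L\eta\sum_{j<m}r^j\le8L\eta/(1-r)=1/D$. This gives (15). □
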